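# Asymmetry of fixation times for an evolutionary game in Wright–Fisher populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixation of a single mutant is studied in the Wright–Fisher process with two strategies and $N$ individuals. In the Moran process the two strategies have equal conditional fixation times, and we determine how much of this symmetry survives when generations do not overlap. Suppose that a strategy's expected share of the next generation is nondecreasing in its present share, as in every $2\times2$ game with positive payoffs and fitness equal to payoff. Then the two mean times differ by at most $N-2$ generations, and this bound is best possible. If the fitness ratio is also bounded, the difference is $O(\sqrt N)$, and an example attains this order. For a fixed game whose positive payoff matrix has no tie in either column, the difference is $(\alpha+o(1))\ln N$, even when the times are exponentially long. The coefficient $\alpha$ is explicit, and its possible values fill the interval $(-1/3,1/3)$.

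## 1 Introduction

While evolutionary games in finite populations are modelled both by the Moran process (Nowak et al., 2004; Taylor et al., 2004) and by the Wright–Fisher process (Imhof & Nowak, 2006), exact results on their timescales belong mostly to the former. One of them is a symmetry. Let $t_A$ be the mean time in which a single $A$ mutant takes over a population of $B$ players, given that it does so, and define $t_B$ likewise. Antal & Scheuring (2006) proved that $t_A=t_B$ for every game and every population size, and that even the two distributions coincide (see also Taylor et al., 2006; Ashcroft et al., 2015).

These proofs need a process that moves by one individual at a time. Taylor et al. (2006) pointed out that the identity does not hold in Wright–Fisher models. It returns in the diffusion approximation (Maruyama & Kimura, 1974), but that approximation describes only the leading order under weak selection. We are not aware of an earlier bound on the violation at arbitrary selection strength. Since the times can be exponentially long, their difference might be exponentially large as well.

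We show that this cannot happen if selection is *monotone*, meaning that adding $A$ players never lowers the expected number of $A$ players in the next generation. Every $2\times2$ game with positive payoffs, and with fitness equal to payoff, is monotone. For monotone selection we find the following.

**a)** The supremum of $|t_A-t_B|$ is exactly $N-2$.

**b)** If the fitness ratio is bounded, the difference is $O(\sqrt N)$, and an example attains this order.

**c)** For a fixed positive payoff matrix with $a\ne c$ and $b\ne d$, the difference is $(\alpha+o(1))\ln N$ with an explicit $\alpha\in(-1/3,1/3)$.

If the payoffs may vary with $N$ in a compact set, every such $\alpha$ also occurs together with exactly equal fixation probabilities. Equal probabilities with unequal speeds are what Antal and Scheuring excluded for the Moran process.

The proofs split both times into a common part and a short remainder. The common part is governed by the eigenvalues of the chain, as in known representations of absorption times (Fill, 2009; Ashcroft et al., 2015). The use of total positivity for absorption problems goes back to Karlin (1964). Our contribution is to describe the remainder by a random increasing path, and to estimate the length of that path.

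Sec. 2 defines the model. The decomposition and result a) are derived in Sec. 3, and results b) and c) in Sec. 4. Sec. 5 treats particular games, and Sec. 6 discusses what remains open. The range of $\alpha$ is computed in the Appendix.

## 2 Model and transition probabilities

Of $N\ge3$ individuals, let $i$ follow strategy $A$, with fitness $f_i>0$, and let the others follow $B$, with fitness $g_i>0$. In general these numbers are arbitrary. By a *game* we mean the special case

$$f_i=a(i-1)+b(N-i),\qquad g_i=ci+d(N-i-1),\qquad a,b,c,d>0. \tag{1}$$

Each member of the next generation independently chooses a parent with probability proportional to fitness. For $1\le i\le N-1$ put

$$p_i=\frac{if_i}{if_i+(N-i)g_i},\qquad \ell_i=\ln\frac{p_i}{1-p_i}.$$

The number $X_t$ of $A$ players in generation $t$ has transition probabilities

$$P(i,j)=\binom Nj p_i^j(1-p_i)^{N-j}=(1-p_i)^N\binom Nj e^{j\ell_i}. \tag{2}$$

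Let $T$ be the time of absorption at $0$ or $N$. The variable $T_A$ is $T$ for $X_0=1$, conditioned on $X_T=N$. The variable $T_B$ is $T$ for $X_0=N-1$, conditioned on $X_T=0$. Their means are $t_A,t_B$, and the conditioning events have probabilities $\rho_A,\rho_B$.

Selection is monotone if $p_1\le\dots\le p_{N-1}$. Every game is monotone (cf. Chalub & Souza, 2017), because (1) gives, for real $i\in[1,N-1]$,

$$\ell'(i)=\frac{a(N-1)}{(N-i)f_i}+\frac{d(N-1)}{i\,g_i}>0. \tag{3}$$

We need two properties of (2). First, a detour through an interior site $s$ changes the probability of a step $u\to v$ by the factor

$$\Gamma(u,s,v)=\frac{P(u,s)P(s,v)}{P(u,v)}=P(s,s)\,e^{(v-s)(\ell_s-\ell_u)}. \tag{4}$$

Second, let

$$I(u,v)=v\ln\frac{v}{Np_u}+(N-v)\ln\frac{N-v}{N(1-p_u)},\qquad V(s)=\frac{s(N-s)}N .$$

The standard bounds on binomial coefficients give

$$\frac{e^{-I(u,v)}}{N+1}\le P(u,v)\le e^{-I(u,v)},\qquad P(s,s)\le\frac{e^{-I(s,s)}}{\sqrt{V(s)}}. \tag{5}$$

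Below, $C$ and $\gamma$ are large and small positive constants that may change from line to line. We write $x\asymp y$ for $\gamma y\le x\le Cy$.

## 3 Average fixation time

Call a sequence $S=(1=s_0<s_1<\dots<s_k=N)$ a *ladder* of length $k=k(S)$. Its elements are *rungs*, and $s_1,\dots,s_{k-1}$ are *inner* rungs. We give it two weights,

$$w(S)=\det\big[P(s_{i-1},s_j)\big]_{i,j=1}^k,\qquad \Pi(S)=\prod_{i=1}^kP(s_{i-1},s_i).$$

Let $Q$ be the restriction of $P$ to $\{1,\dots,N-1\}$. For $|z|\le1$, the vector with entries $E_i[z^T;X_T=N]$ solves the linear system with matrix $\mathbf 1-zQ$ and right side $zP(\cdot,N)$. Cramer's rule gives

$$\det(\mathbf 1-zQ)\;E_1[z^T;X_T=N]=\sum_S w(S)\,z^{k(S)}. \tag{6}$$

To see this, replace the first column of $\mathbf 1-zQ$ by $zP(\cdot,N)$ and expand the determinant linearly in the other columns. Choosing $-zQ$ in the columns $J\subseteq\{2,\dots,N-1\}$ gives $z(-z)^{|J|}$ times the minor of $P$ with rows $(1,J)$ and columns $(N,J)$. Moving column $N$ to the end cancels the sign.

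From now on, assume monotone selection. We claim that

$$w(S)\ \ge\ \Pi(S)\prod_{0\le i<j\le k-1}\big(1-e^{\ell_{s_i}-\ell_{s_j}}\big)\ \ge\ 0, \tag{7}$$

and that for consecutive rungs $u<s<v$,

$$w(S)\le \Gamma(u,s,v)\,w(S\setminus s). \tag{8}$$

Removing all inner rungs with (8) also gives $w(S)\le\Pi(S)$. By continuity, it suffices to prove the claims for strictly increasing $\ell$.

By (2), $w(S)$ equals $\det[z_i^{s_j}]$ up to positive row and column factors, where $z_i=\exp\ell_{s_{i-1}}$. This determinant is $\prod_{i<j}(z_j-z_i)$ times a Schur polynomial. That polynomial has nonnegative integer coefficients and contains the monomial $\prod_j z_j^{s_j-j+1}$ (Macdonald, 1995, Ch. I). Keeping only this monomial proves (7). The same argument shows that every minor of $M=[P(s_{i-1},s_j)]$ is positive.

For (8) we use a known monotonicity of the inverses of such matrices (cf. de Boor et al., 1982). Let $M'$ be $M$ without row and column $n$, where $n$ is the first or the last index. Then

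$$(M'^{-1})_{ij}=(M^{-1})_{ij}-\frac{(M^{-1})_{in}(M^{-1})_{nj}}{(M^{-1})_{nn}}.$$

By positivity of the minors, all three terms have sign $(-1)^{i+j}$. Hence $|(M'^{-1})_{ij}|\le|(M^{-1})_{ij}|$. If $s=s_i$, repeat this until only the indices $i,i+1$ remain. The cofactor formula then gives

$$\frac{w(S\setminus s)}{w(S)}=|(M^{-1})_{i,i+1}|\ge\frac{P(u,v)}{P(u,s)P(s,v)-P(u,v)P(s,s)}\ge\frac1{\Gamma(u,s,v)},$$

which is (8).

By (6) and (7), the weights $w(S)$ are nonnegative and have a positive sum. Draw a ladder with probability proportional to $w(S)$, and call its length $K_A$. Define $K_B$ in the same way after exchanging the strategies. The exchange preserves both monotonicity and $\det(\mathbf 1-zQ)$.

Since $Q$ has spectral radius below one,

$$\frac{\det(\mathbf 1-Q)}{\det(\mathbf 1-zQ)}=\exp\sum_{n\ge1}\frac{\operatorname{tr}Q^n}{n}(z^n-1)$$

is the generating function of a compound Poisson variable $W$ with finite mean. (It is the total length of the loop soup of $Q$; see Lawler & Limic, 2010.) Dividing (6) by its value at $z=1$, we obtain the independent sums

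$$T_A\overset{d}{=}W+K_A,\qquad T_B\overset{d}{=}W+K_B,\qquad\text{so that}\qquad t_A-t_B=EK_A-EK_B. \tag{9}$$

Both ladder lengths lie between $1$ and $N-1$, and therefore $|t_A-t_B|\le N-2$.

Equation (6) also holds for the Moran process. There fixation takes at least $N-1$ steps, so the right side is a multiple of $z^{N-1}$. This recovers the theorem of Antal and Scheuring.

### 3.1 Extremal selection

To approach the bound, take $p_i=\varepsilon^{\nu_i}$ with $\nu_i=(N+1)^{-i}$, and let $\varepsilon\to0$. This selection is monotone. Every state jumps to $0$ with probability tending to one, so $t_B\to1$.

The product in (7) tends to one, so $w(S)\sim\Pi(S)$ for every ladder. For $u<s<v$ we have $\nu_u-\nu_s\ge N\nu_s>s\nu_s$, and hence

$$\Gamma(u,s,v)\sim\binom Ns\varepsilon^{\,s\nu_s-(v-s)(\nu_u-\nu_s)}\to\infty .$$

The ladder containing every site thus outweighs all others, and $EK_A\to N-1$. Since $t_A\ge EK_A$, it follows that $t_A-t_B\to N-2$.

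To see that monotonicity is needed, take $p_i=1/2$ for $i\le N-2$ and let $p_{N-1}\to0$. Again $t_B\to1$. In the limit, $T_A$ is the geometric time needed to leave $\{1,\dots,N-2\}$, whose mean is $2^N/(N+2)$. We have proved the following.

**Theorem 1.** *For monotone selection the decomposition (9) holds, and the supremum of $|t_A-t_B|$ over all monotone selection is $N-2$. Over arbitrary selection the supremum is at least $2^N/(N+2)-1$.*

## 4 Large $N$ limit

By (9), we have to count the rungs of the random ladder. Given thresholds $\theta_s$, call an inner rung $s$ with neighbours $u<s<v$ *crowded* if

$$(v-s)(\ell_s-\ell_u)\le\theta_s .$$

For fixed $s$ the map $S\mapsto S\setminus s$ is injective. By (4) and (8), the number $Y$ of crowded rungs therefore satisfies

$$EY\le\sum_s P(s,s)\,e^{\theta_s}. \tag{10}$$

The other inner rungs will be counted deterministically.

### 4.1 Bounded fitness ratios

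Take $\theta_s=1$. Then (5) and (10) give $EY\le e\sum_sV(s)^{-1/2}\le C\sqrt N$.

Divide the sites into the blocks $\{i\le N/2:\ 2^j\le i<2^{j+1}\}$ and $\{i>N/2:\ 2^j\le N-i<2^{j+1}\}$. Suppose that $\ell$ varies by at most $\Lambda$ on each block. Within one block, consider the uncrowded rungs whose two neighbours also lie in that block. By the Cauchy–Schwarz inequality, their number is at most

$$\sum\sqrt{(v-s)(\ell_s-\ell_u)}\le\sqrt{2^j\Lambda}.$$

At most two rungs of a block have a neighbour outside it. Summing over the blocks, and repeating the argument for $B$, gives

$$EK_A,\ EK_B\le C\sqrt{(1+\Lambda)N} \tag{11}$$

with an absolute constant $C$.

The function $\ln[i/(N-i)]$ has derivative $1/V(i)$ and varies by at most $\ln4$ on a block. If $1/R\le f_i/g_i\le R$, we may therefore take $\Lambda=\ln4+2\ln R$.

For any game, inserting $f_i\ge a(i-1)$ and $g_i\ge d(N-i-1)$ into (3) gives $\ell'\le4/V$ on $[2,N-2]$. The sites $1$ and $N-1$ are blocks by themselves, so $\Lambda=4\ln4$ works for all payoffs.

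We next construct an example of order $\sqrt N$. Put $h=\lceil4\sqrt N\rceil$ and

$$\mu_i=Np_i=\min\Big\{4i,\ \ h\lfloor i/h\rfloor+\tfrac94h,\ \ N-\tfrac14(N-i)\Big\}. \tag{12}$$

Each of the three entries is nondecreasing and exceeds $i$. Selection is thus monotone, and

$$1<\frac{f_i}{g_i}=\frac{\mu_i}{i}\,\frac{N-i}{N-\mu_i}\le16 .$$

*The time for $A$.* For a binomial variable $X$ of mean $\mu$ we have $E[1/(1+X)]\le1/\mu$. Jensen's inequality then gives $E\ln(1+X)\ge\ln\mu$. Consider

$$U(i)=\frac{4i}{5h}+3\ln(1+i)+3\ln\frac{N+1}{N+1-i}.$$

Its last term is convex, so its expected increment from an interior site $i$ is at least

$$\frac{4(\mu_i-i)}{5h}+3\ln\frac{\mu_i}{1+i}+3\ln\frac{N+1-i}{N+1-\mu_i}.$$

The first and third terms are nonnegative. For large $N$ the sum is at least one, whichever entry of (12) is the minimum:

- For the first entry, the second term is at least $3\ln2$.
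- For the second entry, $\mu_i-i\ge5h/4$, so the first term is at least one and the second is nonnegative.
- For the third entry, the third term is at least $3\ln(8/5)>1.4$. Here $i\ge3N/16$, so the second term is at least $-16/N$.

As $U(0)=0$ and $U(1)>0$, optional stopping gives $E_1T\le\rho_AU(N)$. Hence

$$t_A\le E_1T/\rho_A\le U(N)\le0.2\sqrt N+6\ln(N+1). \tag{13}$$

*The time for $B$.* Consider a cell $J=[jh,(j+1)h)$ with $y=jh/N\in[0.01,0.99]$, and put $\beta=4/\sqrt{y(1-y)}\ge8$. For large $N$, the second entry of (12) applies on this cell and the next. Uniformly in $j$,

$$h(\ell_{(j+1)h}-\ell_{jh})=\beta^2+o(1).$$

From any site of $J$, the next state is binomial with mean $(j+2.25)h$. By the central limit theorem, it falls in $[(j+0.99)h,(j+1)h)$ with probability at least $0.003\,\beta e^{-0.8\beta^2}$, since $1.26^2/2<0.8$. Let $u$ be an interior site above $J$, and let $v$ lie below $J$. Keeping only these top sites of $J$ in (4) gives

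$$\sum_{s\in J}\Gamma(u,s,v)\ge(1-o(1))\,0.003\,\beta\,e^{(0.99-0.8)\beta^2}\ge10 .$$

Now take a path from $N-1$ to $0$ that misses $J$, and insert a site $s\in J$ into its first step across $J$. The new path visits $J$ exactly once, so it determines the old one. The paths that visit $J$ therefore have at least ten times the probability of those that miss it.

Thus, conditioned on fixation of $B$, each such cell is visited with probability at least $10/11$. For large $N$,

$$t_B\ge\tfrac{10}{11}\,(0.98N/h-1)\ge0.222\sqrt N. \tag{14}$$

Equations (9), (11), (13) and (14) prove the next result.

**Theorem 2.** *There is an absolute constant $C$ such that $|t_A-t_B|\le C\sqrt{(1+\ln R)N}$ for all monotone selection with $1/R\le f_i/g_i\le R$, and $|t_A-t_B|\le C\sqrt N$ for every game (1). For large $N$, the monotone selection (12), whose fitness ratios lie in $(1,16]$, has $t_B-t_A\ge\sqrt N/50$.*

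### 4.2 Fixed payoff matrix

Consider a game with $a\ne c$ and $b\ne d$. Constants may now depend on the payoffs, but all estimates are uniform on compact sets of such payoffs.

A rare $A$ has relative fitness $m_A=b/d$, and a rare $B$ has $m_B=c/a$. For $m\ne1$, let $m^-<1<m^+$ be the two solutions $x$ of $xe^{-x}=me^{-m}$. One of them is $m$ itself.

If $a-c$ and $d-b$ have the same sign, the limiting map $F(y)=\lim p_{\lfloor Ny\rfloor}$ has an interior fixed point, with position and slope

$$y^*=\frac{d-b}{a-c+d-b},\qquad \kappa=F'(y^*)=1+\frac{y^*(1-y^*)(a-c+d-b)}{ay^*+b(1-y^*)} .$$

Here $\kappa\neq1$, and $\kappa>0$ by (3). Otherwise one strategy dominates, and everything below that refers to $y^*$ or $\kappa$ is to be omitted. We shall prove

$$EK_A=\Big[\frac1{\ln m_A^+}+\frac1{|\ln m_B^-|}+\frac1{|\ln\kappa|}+o(1)\Big]\ln N. \tag{15}$$

*Local estimates.* Put $\tilde s=|s-Ny^*|$ and $\delta(s)=\min\{s,\,N-s,\,\tilde s+\sqrt N\}$. With $y=s/N$ and the bounded quantity $\sigma=\ln(f_s/g_s)$, we have

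$$I(s,s)=N[\ln(1-y+ye^\sigma)-y\sigma].$$

As a function of $\sigma$, this vanishes at zero together with its first derivative, and its second derivative is $\asymp V(s)$. Thus $I(s,s)\asymp V(s)(f_s-g_s)^2/N^2$, where

$$f_s-g_s=(a-c)s+(b-d)(N-s)+d-a .$$

Together with (3), this gives

$$\ell'(s)\asymp\frac1{V(s)},\qquad 1+I(s,s)\asymp\frac{\delta(s)^2}{V(s)}. \tag{16}$$

*Counting the rungs.* Take $\theta_s=(1+I(s,s))/2$. By (5), (10) and (16),

$$EY\le C\sum_sV(s)^{-1/2}e^{-\gamma\delta(s)^2/V(s)}\le C .$$

Indeed, near $Ny^*$ this is a Gaussian Riemann sum, and elsewhere the terms decay exponentially in $\min(s,N-s)$.

Cut the sites into consecutive blocks, the block starting at $s$ consisting of the integers in $[s,s+\gamma_0\delta(s)]$. The function $\delta$ is 1-Lipschitz. For a small enough constant $\gamma_0$, (16) shows that a rung with both neighbours in its own block is crowded. Each block therefore has at most two uncrowded inner rungs. Moreover, $\sum1/\delta(s)\ge\gamma$ on each block.

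An interval $J$ thus contains at most $4+C\sum_{s\in J}1/\delta(s)$ uncrowded inner rungs. In particular,

$$K_A\le C\ln N+Y. \tag{17}$$

Fix $0<\eta<1/4$. The two *end zones* consist of the sites at distance between $N^\eta$ and $N^{1-\eta}$ from $0$ and from $N$. The two *middle zones* consist of the sites at distance between $N^{1/2+\eta}$ and $N^{1-\eta}$ from $Ny^*$, one on each side. We call $0$, $N$ or $Ny^*$ the *centre* of the zone.

By the interval bound, the mean number of rungs outside the zones is at most $C\eta\ln N+C$, with $C$ independent of $\eta$.

*Typical ladders are almost optimal.* Put $k_0=\lfloor\ln^2N\rfloor$ and $L=\lceil\ln^6N\rceil$. By (17), $K_A\le k_0$ with probability $1-o(1)$.

Let $\Pi^*$ be the maximum of $\Pi$ over ladders of length at most $k_0+1$. Since $\ell_{i+1}-\ell_i\ge\gamma/N$, inequality (7) gives $\sum_Sw(S)\ge\Pi^*e^{-C\ln^5N}$. On the other hand, $w\le\Pi$, so the ladders of length at most $k_0$ with $\Pi<\Pi^*e^{-L}$ have total weight at most $N^{k_0}\Pi^*e^{-L}$.

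With probability $1-o(1)$, therefore, no insertion, removal or shift of one inner rung raises $\ln\Pi$ by more than $L$. Fix a ladder with this property. By (4) and (5), for consecutive rungs $u<v$ and any site $s$ strictly between them,

$$(v-s)(\ell_s-\ell_u)\le I(s,s)+2L. \tag{18}$$

For consecutive rungs $u<s<v$ and any site $s'\in(u,v)$,

$$(v-s)(\ell_s-\ell_u)\ge I(s,s)-L, \tag{19}$$

$$I(u,s)+I(s,v)\le I(u,s')+I(s',v)+2L. \tag{20}$$

*Step lengths.* We apply (18) at particular sites $s$. Whenever the chosen site is not between $u$ and $v$, the stated conclusion is immediate. The local estimates give $I(s,s)\le C\min(s,N-s)$ and

$$\ell_s-\ell_u\ge\gamma\Big[\ln\frac su+\ln\frac{N-u}{N-s}\Big].$$

The choices $s=2u$ and $s=N-2(N-v+L)$ yield, respectively,

$$v\le C(u+L),\qquad N-u\le C(N-v+L).$$

We also have $I(s,s)\le C(1+\tilde s^2/N)$ and $\ell_s-\ell_u\ge\gamma(s-u)/N$. Hence (18) implies $(v-s)(s-u)\le C(\tilde s^2+NL)$. The choices $s=u+\lceil\tilde u+\sqrt{NL}\rceil$ and $s=v-\lceil\tilde v+\sqrt{NL}\rceil$ yield

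$$v-u\le C\big(\min(\tilde u,\tilde v)+\sqrt{NL}\big).$$

If the step crosses $Ny^*$, choosing the site nearest to $Ny^*$ gives $\min(\tilde u,\tilde v)\le C\sqrt{NL}$. Such a step therefore has length at most $C\sqrt{NL}$.

Consequently, any step whose interval meets a zone stays on one side of the centre, and changes the distance to it by a bounded factor. Let $x_1<\dots<x_n$ be the distances from the centre of the rungs in one zone, and put $r_j=x_{j+1}/x_j$. Then $r_j\le C$, and

$$\sum_j\ln r_j=\begin{cases}(1-2\eta)\ln N+O(1)&\text{in an end zone,}\\ (\tfrac12-2\eta)\ln N+O(1)&\text{in a middle zone.}\end{cases} \tag{21}$$

In particular $n\to\infty$.

Take three consecutive rungs $u<s<v$ of the zone, with $s$ at distance $x$. Then $\delta(s)\asymp x$ and $x^2/V(s)\ge\gamma N^\eta\gg L$. So (16) and (19) give $(v-s)(s-u)\ge\gamma x^2$. Both factors are at most $Cx$, hence both are at least $\gamma x$, and

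$$1+\gamma\le r_j\le C. \tag{22}$$

*A recursion for the ratios.* Consider a step within a zone from distance $x$ to a distance $x'\asymp x$. In an end zone, the mean distance after one generation is $(m+o(1))x$, with $m=m_A$ at $0$ and $m=m_B$ at $N$. In a middle zone, the mean of the next state lies at distance $(\kappa+o(1))x$, on the same side. Expanding $I$ gives, uniformly,

$$I=x'\ln\frac{x'}{mx}-x'+mx+o(x)\quad\text{(end)},\qquad I=\frac{(x'-\kappa x)^2+o(x^2)}{2Ny^*(1-y^*)}\quad\text{(middle)}.$$

Insert these into (20) for the rungs at distances $x_{j-1},x_j,x_{j+1}$. Divide by $x_j$ in an end zone and by $x_j^2/N$ in a middle zone, so that the term $2L$ tends to zero.

Consider any sequence of such triples along which the ratios and payoffs converge. The rescaled middle point minimizes the limiting smooth function between its two neighbours, and by (22) it is an interior point. The derivative therefore vanishes in the limit. By compactness, the following hold uniformly in $j$ and in the ladder:

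$$\begin{aligned}
r_j&=m_A+\ln(r_{j-1}/m_A)+o(1)&&\text{near }0,\\
1/r_j&=m_B\exp(1/r_{j-1}-m_B)+o(1)&&\text{near }N,\\
r_j&=\kappa+1/\kappa-1/r_{j-1}+o(1)&&\text{in both middle zones.}
\end{aligned}$$

The first and third maps have the fixed points $m_A^+$ and $\max(\kappa,1/\kappa)$. Their derivatives are $1/r$ and $1/r^2$, so they contract distances on $[1+\gamma,\infty)$. We decrease $\gamma$ if necessary so that this interval contains the fixed points. The second map, in the variable $1/r\in(0,1]$, has the fixed point $m_B^-$ and derivative at most $m_Be^{1-m_B}<1$.

In each case the distance of $r_j$ from its fixed value is at most $C(1-\gamma)^j+o(1)$. The average of $\ln r_j$ thus tends to $\ln m_A^+$ near $0$, to $|\ln m_B^-|$ near $N$, and to $|\ln\kappa|$ in the middle zones. By (21), the number of rungs in the zones equals the right side of (15) up to $O(\eta\ln N)$.

By (17), the exceptional ladders contribute $o(\ln N)$ to the mean. Letting $N\to\infty$ and then $\eta\to0$ proves (15).

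Exchanging the strategies swaps $m_A$ and $m_B$ and preserves $\kappa$. The interior fixed point therefore cancels in (9). Define

$$\Delta(m)=\frac1{\ln m^+}+\frac1{\ln m^-}.$$

The Appendix shows that $\Delta$ maps each of $(0,1)$ and $(1,\infty)$ onto $(0,1/3)$. This completes the proof of the following.

**Theorem 3.** *For a game (1) with $a\ne c$ and $b\ne d$,*

$$t_A-t_B=(\alpha+o(1))\ln N,\qquad \alpha=\Delta(b/d)-\Delta(c/a), \tag{23}$$

*uniformly on compact sets of such payoffs. The set of possible values of $\alpha$ is $(-1/3,1/3)$.*

Table 1 collects the results.

| Selection | Upper bound on $\lvert t_A-t_B\rvert$ | Value approached or exceeded by examples |
|---|---|---|
| arbitrary | – | $2^N/(N+2)-1$ |
| monotone | $N-2$ | $N-2$ |
| monotone, $1/16\le f_i/g_i\le16$ | $C\sqrt N$ | $\sqrt N/50$ |
| fixed game, $a\ne c$, $b\ne d$ | $\frac13\ln N$ | $(\frac13-\varepsilon)\ln N$, any $\varepsilon>0$ |

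*Table 1. The asymmetry, in generations. The example in the third row and both entries in the last row require large $N$. In the last row, how large depends on the game.*

## 5 Examples

Constant selection corresponds to $a=b=e^\sigma$ and $c=d=1$. The expansion (24) in the Appendix gives $\alpha=-\sigma^3/810+O(\sigma^4)$. For fixed small $\sigma>0$, a deleterious mutant is therefore slower than its advantageous counterpart by an amount that diverges with $N$. This effect is absent from the diffusion approximation.

In a coexistence game ($a<c$, $b>d$) we have $0<\kappa<1$, so $F$ maps a small closed interval around $y^*$ into its interior. By Hoeffding's inequality, $E_iT\ge e^{\gamma N}$ for $i=\lfloor Ny^*\rfloor$ and large $N$. The matrix $G=(\mathbf 1-Q)^{-1}$ satisfies $G(n,n)\ge G(i,n)$, and so

$$EW=\operatorname{tr}G-(N-1)\ge E_iT-N .$$

Both fixation times are thus exponentially long, yet their difference obeys (23). For the matrix $\left(\begin{smallmatrix}1&4\\3&1\end{smallmatrix}\right)$, one of the examples of Antal & Scheuring (2006), $\alpha=\Delta(4)-\Delta(3)\approx-0.003$.

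Finally, we make the fixation probabilities equal. Start from a bistable game ($a>c$, $b<d$) and replace $a,c$ by $\lambda a,\lambda c$. This leaves $\alpha$ unchanged, and the limiting fitness ratio still increases from $b/d$ to $a/c$. We show that $\rho_A>\rho_B$ when $\lambda$ is a sufficiently large constant and $N$ is large.

Fix $r\in(1,a/c)$. For large $\lambda$ and $N$ we have $f_i/g_i\ge r$ on $i\ge N/2$, and there $N(1-p_i)\le q(N-i)$ with $q=2/(1+r)<1$. Choose $\tau>0$ with $q(e^\tau-1)\le\tau$. Then $e^{\tau(N-X_t)}$ is a supermartingale until $X_t<N/2$, so

$$\rho_B\le e^{\tau(1-N/2)} .$$

For $u\le N/4$ we have $I(u,2u)\le Cu$, with $C$ independent of $\lambda$. Let $0<\xi<1/4$. By (5), the process follows the path $1,2,4,\dots$ until it reaches or passes $\xi N$ with probability at least $\exp(-C\xi N-O(\ln^2N))$. Fix $\xi$ so that $C\xi<\tau/4$, and then take $\lambda$ so large that $y^*<\xi/3$.

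Above $\xi N/2$ the process is a submartingale. By optional stopping, it fixes from any site $i\ge\xi N$ with probability at least $\xi/2$. Hence $\rho_A>\rho_B$ for large $N$.

Exchanging the strategies gives the opposite inequality for a sufficiently small constant $\lambda$. By continuity, some $\lambda_N$ between these two constants gives $\rho_A=\rho_B$. The uniformity in Theorem 3 now yields the following.

**Corollary 4.** *For every $\alpha\in(-1/3,1/3)$ there are bistable games, one for each large $N$ and with payoffs in a fixed compact subset of $(0,\infty)$, such that $\rho_A=\rho_B$ and $t_A-t_B=(\alpha+o(1))\ln N$.*

## 6 Discussion

We have asked how far the equality of fixation times extends to populations that are replaced all at once. Under monotone selection it extends up to an additive error, whose size is given in Table 1. The long waiting times of a coexistence game belong to the variable $W$, which both strategies share. Since (9) concerns whole distributions, $T_A$ and $T_B$ can even be coupled so that they never differ by more than $N-2$ generations.

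For the games of Theorem 3, the leading asymmetry arises where one strategy is rare. There the rare strategy resembles a Poisson branching process, and $m^+,m^-$ form the classical pair of conjugate offspring means (Athreya & Ney, 1972). Along a ladder, growth by a factor $e$ takes $1/\ln m^+$ generations, while decline by that factor takes $1/|\ln m^-|$. Growth is always the slower of the two, but by less than a third of a generation. A successful mutant grows at one boundary while its opponent declines at the other, so the two effects partly cancel in (23).

Two limitations remain. The coefficient $\alpha$ is small for moderate payoffs, and we have not estimated the $o(\ln N)$ term, which may dominate at realistic population sizes. Also, for games with $a=c$ or $b=d$, and for payoffs that vary arbitrarily with $N$, we have proved only the bound $C\sqrt N$. The selection (12) does not come from a $2\times2$ matrix, so it is open whether $O(\ln N)$ holds uniformly over all games.

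## Appendix

Write $m^+=e^{u}$ and $m^-=e^{-v}$ with $u,v>0$, and put $H(x)=e^x-x$. Then $H(u)=H(-v)$ and $\Delta=1/u-1/v$. The function $H$ increases on $(0,\infty)$, and $H(v)>H(-v)$. Hence $u<v$ and $\Delta>0$.

For the upper bound put $q=1+v/3$ and $\psi=v/q<3$, so that $1/\psi=1/v+1/3$. The inequality $\Delta<1/3$ is equivalent to $H(\psi)<H(-v)$. The two sides agree at $v=0$, so it suffices to compare their derivatives and prove $(e^\psi-1)/q^2<1-e^{-v}$. In terms of

$$\varphi(x)=\frac{x}{e^x-1}=1-\frac x2+\sum_{k\ge1}\frac{2x^2}{x^2+4\pi^2k^2},$$

this reads $q^3\varphi(\psi)>\varphi(-v)$. The series lies between $x^2/12-x^4/720$ and $x^2/12$. Substituting these bounds gives

$$q^3\varphi(\psi)-\varphi(-v)\ge\frac{v^3}{108}-\frac{v^3\psi}{720}>0,$$

as required.

To find the limits, put $\omega=(u+v)/2$ and $\zeta=\ln(\sinh\omega/\omega)$. The equation $H(u)=H(-v)$ gives $u=\omega-\zeta$ and $v=\omega+\zeta$. Since $\zeta=\omega^2/6-\omega^4/180+O(\omega^6)$,

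$$\Delta=\frac{2\zeta}{\omega^2-\zeta^2}=\frac13-\frac{\omega^2}{540}+O(\omega^4).$$

For $\sigma=\ln m=\pm\omega-\zeta$ we have $\omega^2=\sigma^2+\sigma^3/3+O(\sigma^4)$, and therefore

$$\Delta(e^\sigma)=\frac13-\frac{\sigma^2}{540}-\frac{\sigma^3}{1620}+O(\sigma^4). \tag{24}$$

Thus $\Delta\to1/3$ as $m\to1$. As $m\to0$ or $m\to\infty$, both $u$ and $v$ diverge, so $\Delta\to0$. By continuity, $\Delta$ maps each of $(0,1)$ and $(1,\infty)$ onto $(0,1/3)$.

## References

Antal, T. & Scheuring, I. (2006). Fixation of strategies for an evolutionary game in finite populations. *Bull. Math. Biol.* **68,** 1923–1944. arXiv:q-bio/0509008.

Ashcroft, P., Traulsen, A. & Galla, T. (2015). When the mean is not enough: Calculating fixation time distributions in birth-death processes. *Phys. Rev. E* **92,** 042154.

Athreya, K. B. & Ney, P. E. (1972). *Branching Processes*, Berlin: Springer.

Chalub, F. A. C. C. & Souza, M. O. (2017). On the stochastic evolution of finite populations. *J. Math. Biol.* **75,** 1735–1774.

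de Boor, C., Jia, R.-Q. & Pinkus, A. (1982). Structure of invertible (bi)infinite totally positive matrices. *Linear Algebra Appl.* **47,** 41–55.

Fill, J. A. (2009). On hitting times and fastest strong stationary times for skip-free and more general chains. *J. Theor. Probab.* **22,** 587–600.

Imhof, L. A. & Nowak, M. A. (2006). Evolutionary game dynamics in a Wright–Fisher process. *J. Math. Biol.* **52,** 667–681.

Karlin, S. (1964). Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* **111,** 33–107.

Lawler, G. F. & Limic, V. (2010). *Random Walk: A Modern Introduction*, Cambridge: Cambridge University Press.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford: Clarendon Press.

Maruyama, T. & Kimura, M. (1974). A note on the speed of gene frequency changes in reverse directions in a finite population. *Evolution* **28,** 161–163.

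Nowak, M. A., Sasaki, A., Taylor, C. & Fudenberg, D. (2004). Emergence of cooperation and evolutionary stability in finite populations. *Nature* **428,** 646–650.

Taylor, C., Fudenberg, D., Sasaki, A. & Nowak, M. A. (2004). Evolutionary game dynamics in finite populations. *Bull. Math. Biol.* **66,** 1621–1644.

Taylor, C., Iwasa, Y. & Nowak, M. A. (2006). A symmetry of fixation times in evolutionary dynamics. *J. Theor. Biol.* **243,** 245–251.
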